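\documentclass[11pt]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{times}
\usepackage{hyperref}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\conv}{conv}
\newcommand{\setR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Distributed Convex Optimization with Many Random Constraints\\ in Few Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We determine what can be gained by distributing the constraints of a
  convex optimization problem when only a few rounds of communication
  are available. Each of $m$ compute nodes holds $n$ independent
  random convex constraints on $d$ variables. The task is to find a
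  point whose objective value does not exceed the optimum and that is
  unlikely to violate a fresh constraint. One node achieves a
  violation probability of order $1/n$, and pooling the data achieves
  order $1/(mn)$. We show that with $r$ rounds and short messages the
  best possible order is $1/(n\,m^{1/\lceil d/r\rceil})$, up to
  factors polynomial in $d$. Our algorithm handles arbitrary convex
  constraints, and its communication does not grow with $n$. The
  matching lower bound holds for arbitrary protocols, already for
  linear programs, support vector machines, and smallest enclosing
  balls. Thus the accuracy of the pooled data takes exactly $d$
  rounds, however much data the nodes have.
\end{abstract}

\section{Introduction}

Data can enter an optimization problem through its objective function
or through its constraints. In the first case, more data makes
distributed optimization easier. If each of $m$ compute nodes holds
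$n$ independent samples of a smooth, strongly convex loss, and $n$ is
large compared to $m$, then averaging the local solutions once is
about as accurate as pooling all the data~\cite{ZDW13}. Here we study
the second case.

Giesen and Laue~\cite{GL16} have extended the alternating direction
method of multipliers (ADMM) to problems in which every data point
contributes a convex constraint, such as the smallest enclosing ball
problem and robust support vector machines (SVMs). They distribute the
constraints in the way losses are usually distributed. In their
experiments the number of iterations falls as the number of data
points per node grows, which they attribute to the local solutions
becoming more alike. This raises the question of where the trend
ends. If the nodes have abundant data from a common distribution, does
one round suffice, as it does for losses? If not, how much are $m$
nodes worth after $r$ rounds?

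We answer both questions. Accuracy is measured, as usual for random
constraints, by the probability that the solution violates a new
constraint. For problems with $d$ variables, and for messages that are
short compared to the local data, the best worst-case violation
probability after $r$ rounds has the order
\begin{equation}\label{eq:law}
  \frac{1}{n\cdot m^{1/\lceil d/r\rceil}} .
\end{equation}
Hence, $m$ nodes are worth $m^{1/d}$ nodes after one round, only
$\sqrt m$ nodes after $d-1$ rounds, and all $m$ nodes after $d$
rounds. The exponent is a step function of $r$. For instance, for
$d=6$ and $r=1,\ldots,6$ it takes the values
$\frac16,\frac13,\frac12,\frac12,\frac12,1$. The upper bound is
Theorem~\ref{thm:upper} and the lower bound is
Theorem~\ref{thm:lower}. They match without logarithmic factors, and
the upper bound needs no smoothness, no non-degeneracy, and no bound
on the VC dimension of the constraints.

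\paragraph{Related work.}

The violation probability of the centralized solution has been
analyzed by Calafiore and Campi~\cite{CC05} and by Campi and
Garatti~\cite{CG08}. The distributed methods that we know of aim at
computing this solution. They use consensus
steps~\cite{GL16,MFGP18}, or they exchange small sets of constraints,
like the algorithms of Notarstefano and Bullo~\cite{NB11} and of
Carlone et al.~\cite{CSBC14}. These works prove convergence in the
limit or after finitely many rounds. To our knowledge, the best
accuracy for a given number of rounds has not been determined before,
not even for a single round.

The closest algorithmic result is due to Clarkson~\cite{Cla95}, who
finds the constraints that determine the optimum at a rate of at least
one per successful iteration. On randomly distributed data his method
gives the pooled solution in $O(d)$ rounds. Assadi, Karpov, and
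Zhang~\cite{AKZ19} treat $N$ arbitrarily distributed constraints. They
need $O(dt)$ rounds when the communication is about $N^{1/t}$, and
they prove a lower bound for $d=2$ that uses an adversarial
distribution of the constraints to the nodes. Our algorithm is designed
for fewer than $d$ rounds, where it has to find several of the relevant
constraints per round, and our lower bound holds for independent,
identically distributed data.

A factor $m^{-1/d}$ also occurs in the work of Salehkaleybar et
al.~\cite{SSG19} on one-shot learning with losses. There it is caused
by very short messages. Our bound persists for messages whose length
is any polynomial in $m$, or even a small power of $n$.

Several of our tools are known. Lemma~\ref{lem:sampling} is a Poisson
version of the sampling lemma~\cite{Cla95,GW01}.
Lemma~\ref{lem:second} follows the second moment proof of the spread
lemma by Mossel et al.~\cite{MNSZ22}. Central points have been used
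for aggregating local solutions by Kamp et al.~\cite{KBMG17}. The
lower bound is based on pointer jumping in a tree, which has been
studied for randomly allocated inputs by Chakrabarti, Cormode, and
McGregor~\cite{CCM16} and for overlapping inputs by Viola and
Wigderson~\cite{VW09}. Counting the progress of the luckiest node per
round is familiar from oracle lower bounds~\cite{Woo21}. We need the
exact number of levels that overlapping random inputs gain in a round,
and prove such a bound from scratch.

\section{Convex programs with random constraints}
\label{sec:review}

We first fix notation and recall the centralized case. Let
$X\subset\setR^d$ be compact and convex, and let $f:X\to\setR$ be
continuous and convex. A \emph{constraint} is a closed convex set
$h\subseteq\setR^d$, for instance $\{x\,|\,g(x)\le0\}$ for a convex
function $g$. Given a distribution $P$ on constraints, the
\emph{violation probability} of a point is $V(x)=P\{h\,|\,x\notin
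h\}$. We consider the problem
\begin{equation}\label{eq:problem}
  \begin{array}{cl}
    \min_{x\in X} & f(x)\\
    \textrm{s.t.} & V(x)=0,
  \end{array}
\end{equation}
which we assume to be feasible. Let $x^*$ be an optimal point and
$f^*=f(x^*)$. After discarding a null set, every constraint contains
$x^*$. As is customary, we take the measurability of all selections
and events for granted.

\begin{definition}
  A point $x\in X$ is an \emph{$\eps$-solution} if $f(x)\le f^*$ and
  $V(x)\le\eps$.
\end{definition}

For breaking ties we write $x\preceq y$ if $(f(x),x)$ is
lexicographically at most $(f(y),y)$. The sets $\{x\in
X\,|\,x\preceq y\}$ and $\{x\in X\,|\,x\prec y\}$ are convex, and every
non-empty compact subset of $X$ has a least point. For a finite family
$H$ of constraints and a compact convex set $Y\subseteq X$, let
$x_Y(H)$ be the least point of $Y\cap\bigcap H$, if there is one. We
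abbreviate $x_X(H)$ by $x(H)$. This point always exists, and
$f(x(H))\le f^*$. A \emph{basis} of $H$ is an inclusion-minimal subset
$B$ with $x(B)=x(H)$. We fix a rule that selects a basis $B(H)$.

A Poisson sample with intensity $NP$ consists of a Poisson distributed
number, with mean $N$, of independent draws from $P$. We use the
standard colouring, superposition, and Mecke formulas for such
samples~\cite{LP17}.

\begin{lemma}\label{lem:sampling}
  Every basis has at most $d$ members. If $H$ is a Poisson sample
  whose intensity $\Lambda$ is a finite measure on constraints that
  contain $x^*$, then
  \[
  \E\,\Lambda\{h\,|\,x_Y(H)\textrm{ exists and }x_Y(H)\notin h\}\le d .
  \]
\end{lemma}
\begin{proof}
  Let $C=\{y\in Y\,|\,y\prec x_Y(H)\}$, or $C=Y$ if $x_Y(H)$ does not
  exist. The convex set $C$ misses $\bigcap H$. By Helly's theorem, at
  most $d+1$ of the sets in $H\cup\{C\}$ have an empty intersection,
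  and $C$ is among them because all constraints contain $x^*$. Thus
  $C$ misses $\bigcap B$ for some $B\subseteq H$ with $|B|\le d$.
  Applying this to $Y=X$ and to a basis $H$ proves the first claim.

  By Mecke's formula, the expectation equals the expected number of
  $h\in H$ for which $x_Y(H\setminus\{h\})$ exists and violates $h$.
  Such a point lies in $C$, which forces $h\in B$.
\end{proof}

In particular, $\E\,V(x(H))\le d/N$ for the intensity $NP$. We need two
more classical facts. The first is the centerpoint
theorem~\cite{Mat02}: for any $L$ points in $\setR^d$ there is a point
$\bar x$ in their convex hull such that every halfspace containing
$\bar x$ contains at least $L/(d+1)$ of the points. For the second,
call $L$ points a \emph{$\gamma$-approximation} of a distribution
$\nu$ on $\setR^d$ if the fraction of the points in any open halfspace
$U$ differs from $\nu(U)$ by at most $\gamma$. By the theorem of Vapnik
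and Chervonenkis~\cite{VC71}, $L$ independent draws from $\nu$ are a
$\gamma$-approximation with probability at least $1-\eta$, for some $L$
that is polynomial in $d$, $1/\gamma$, and $1/\eta$ and does not depend
on $\nu$.

\section{Problems with distributed constraints}
\label{sec:model}

Now each of $m$ nodes holds $n$ constraints, all drawn independently
from $P$. Everybody knows $f$ and $X$, but not $P$. In each round of a
\emph{protocol}, all nodes simultaneously send a message to a central
node, which then broadcasts all the messages. A message may depend on
the sender's data, on random coins, and on the messages of earlier
rounds. After $r$ rounds the central node, which has no data of its
own, outputs a point. Every iteration of the distributed ADMM
extension in~\cite{GL16} is one such round. Throughout we assume $1\le
r\le d$ and set
\[
s=\lceil d/r\rceil .
\]

Averaging local solutions does not help in this setting. If we
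minimize $x\in[0,1]$ subject to constraints $x\ge\theta$ with $\theta$
uniform on $[0,1]$, then the average has expected violation probability
$1/(n+1)$ for every $m$.

The following heuristic explains Expression~\ref{eq:law}. A constraint
of probability $1/(kn)$ is held by about a $1/k$ fraction of the
nodes. Thus it takes about $k^j$ nodes until one of them holds $j$
given constraints of this kind. If the $d$ members of a basis can be
recognized only one after another, then in some round a single node
has to contribute $s$ of them, which requires $m\ge k^s$. For a
matching algorithm we must overcome two obstacles. General problems
have no fixed order in which the constraints become recognizable, and
after the last round it is too late to ask the nodes which candidate
solution is a good one.

\section{Chaining algorithm}
\label{sec:algorithm}

For a failure probability $\delta\in(0,1)$ we set $\eta=\delta/10$ and
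$\gamma=1/(3d(d+1))$. Let $L$ be a sample size that yields a
$\gamma$-approximation with probability at least $1-\eta/d$, and let
\[
K=\Big\lceil\frac{d^3L^2}{\eta^2}\Big\rceil,\qquad
k=\Big\lfloor\Big(\frac{m}{KdL}\Big)^{1/s}\Big\rfloor,\qquad
n_0=\frac{n}{2r+2},\qquad
n_1=\frac{\eta^2n_0}{d(d+1)} .
\]
Algorithm~\ref{algo:1} uses only $KdLk^s\le m$ nodes and divides them
into $k$ ordered \emph{groups} of $KdLk^{s-1}$ nodes each. A
\emph{batch} is a Poisson sample with intensity $n_0P$. If $k<2d^2$,
then we skip the algorithm and output the solution of a single batch.

\begin{algorithm}[h!]
  \caption{Chaining for problems with distributed random constraints}
  \label{algo:1}
  \begin{algorithmic}[1]
    \STATE every node $i$ cuts from its data independent batches
    $S_{1,i},\ldots,S_{r,i}$ and a Poisson test sample $S_i'$ with
    intensity $n_1P$; the run is aborted if some node has too few
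    constraints
    \STATE $W_\emptyset:=\emptyset$
    \FOR{$t=1,\ldots,r$}
    \STATE for every sequence $w$ of $t-1$ nodes, every node $i$ sends
    $B(W_w\cup S_{t,i})$
    \STATE $W_{wi}:=W_w\cup B(W_w\cup S_{t,i})$
    \ENDFOR
    \STATE with its message of round $r$, node $i$ also sends all $h\in
    S_i'$ with $Z_i\not\subseteq h$, where\\
    \quad $Z_i:=\{x(W_w)\,|\,1\le|w|<r\}\cup\{x(W_{wi})\,|\,|w|=r-1\}$
    \STATE the central node puts a test constraint $h$ from node $i$
    into $H'$ if $i$ is the first node of its group with
    $Z_i\not\subseteq h$ \label{line:keep}
    \STATE $F:=$ intersection of all constraints in the sets $W_w$, and
    $Z^g:=$ union of the sets $Z_i$ in group $g$
    \STATE $D:=X$ minus all open halfspaces $U$ with $F\not\subseteq
    U$ that meet fewer than $k/2$ of the sets $Z^1,\ldots,Z^k$
    \RETURN $\hat x:=x_D(H')$, or any point of $X$ if $x_D(H')$ does not
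    exist
  \end{algorithmic}
\end{algorithm}

The algorithm passes bases along all sequences of $r$ nodes. For
batches $S_1,\ldots,S_r$ we call the sets $W_0=\emptyset$ and
$W_t=W_{t-1}\cup B(W_{t-1}\cup S_t)$ their \emph{chain}, and the
points $x(W_t)=x(W_{t-1}\cup S_t)$, $1\le t\le r$, their \emph{chain
points}. The test samples replace a validation round. By the rule in
Line~\ref{line:keep}, every group acts like one node that reveals all
its constraints that cut off a point of $Z^g$. The compact convex set
$D$ consists of points whose violated constraints are revealed in this
way by at least half of the groups.

\section{Accuracy analysis}
\label{sec:analysis}

This section is devoted to the following upper bound.

\begin{theorem}\label{thm:upper}
  Let $n\ge6\ln(10m/\delta)$. For every feasible instance of
  Problem~\ref{eq:problem}, Algorithm~\ref{algo:1} returns after $r$
  rounds, with probability at least $1-\delta$, an $\eps$-solution with
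  \[
  \eps=\frac{C(d,\delta)}{n\cdot m^{1/\lceil d/r\rceil}},
  \]
  where $C(d,\delta)$ is polynomial in $d$ and $1/\delta$. Every node
  sends at most $2rd\,m^{r-1}$ constraints in expectation.
\end{theorem}

We split the proof into five lemmas. The first three show that the
chains can imitate a single node with $k$ times as much data. The
other two show that $D$ contains a good point. Until the proof of the
theorem we assume that $k\ge2d^2$, and that the nodes never run out of
data. Then the batches $S_{t,i}$ form an \emph{array} of independent
entries, with one row for each round.

\begin{lemma}\label{lem:pivot}
  For finite families $G$ and $R$ of constraints and an integer
  $j\ge0$, there is a set $T\subseteq R$ with $|T|\le j$ that is
  contained in every basis of $G\cup T$, and such that $|T|=j$ or
  $x(G\cup T)$ satisfies all constraints in $R$.
\end{lemma}
\begin{proof}
  Among the sets $T\subseteq R$ with $|T|\le j$ that maximize $x(G\cup
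  T)$ with respect to $\preceq$, choose an inclusion-minimal one.
  Removing any member of $T$ changes the solution, so every basis
  contains $T$. If $|T|<j$, then adding a member of $R$ does not
  change the solution, so the solution satisfies this member.
\end{proof}

\begin{lemma}\label{lem:plant}
  Let $H$ be a Poisson sample with intensity $kn_0P$, and let
  $s_1,\ldots,s_r\ge0$ be integers. Let $R$ be a possibly random set
  of at most $\min\{d,s_1+\ldots+s_r\}$ members of $H$. Then there are
  random subfamilies $S_1,\ldots,S_r$ of $H$ such that
  \begin{enumerate}
  \item[(a)] one of their chain points satisfies all constraints in
    $R$, and
  \item[(b)] for every $J\subseteq\{1,\ldots,r\}$, the law of
    $(S_t)_{t\in J}$ has a density of at most $\prod_{t\in
      J}2k^{s_t}$ with respect to the law of independent batches.
  \end{enumerate}
\end{lemma}
\begin{proof}
  We condition on $H$ and $R$, regard $H$ as a list, and identify every
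  member of $R$ with one of its occurrences. Every entry of $H$
  independently gets each of the labels $1,\ldots,r$ with probability
  $1/k$, and otherwise no label. Let $\tilde S_t$ consist of the entries
  with label $t$. Without the conditioning, the $\tilde S_t$ are
  independent batches.

  For $t=1,\ldots,r$ in turn, let $T_t$ be the set that
  Lemma~\ref{lem:pivot} provides for $G=W_{t-1}\cup(\tilde
  S_t\setminus R)$, for $R\setminus(T_1\cup\ldots\cup T_{t-1})$, and
  for $j=s_t$. We put $S_t=(\tilde S_t\setminus R)\cup T_t$, which
  determines the next set $W_t$ of the chain. The lemma gives
  $T_t\subseteq W_t$. If $|T_t|<s_t$ for some $t$, then $x(W_t)$
  satisfies the earlier sets $T_1,\ldots,T_{t-1}\subseteq W_t$ and the
  rest of $R$. Otherwise the disjoint sets $T_t$ exhaust $R$, and thus
  $R\subseteq W_r$. This proves~(a).

  For (b), let $J\neq\emptyset$ and let $(\sigma_t)_{t\in J}$ be a
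  possible value of $(S_t)_{t\in J}$. It contains $u\le\sum_{t\in
    J}s_t$ entries from $R$. Let $\pi$ be the probability that $\tilde
  S_t\setminus R=\sigma_t\setminus R$ for all $t\in J$. Then
  $(S_t)_{t\in J}$ takes this value with probability at most $\pi$,
  whereas $(\tilde S_t)_{t\in J}$ takes it with probability
  \[
  \pi\,k^{-u}\Big(1-\frac{|J|}{k}\Big)^{|R|-u}
  \ \ge\ \pi\,k^{-u}\Big(1-\frac{d^2}{k}\Big)\ \ge\ \frac{\pi\,k^{-u}}{2}.
  \]
  Integrating over $H$ and $R$ gives (b).
\end{proof}

We \emph{plant} $(S_1,\ldots,S_r)$ in an array by overwriting, for
every $t$, a uniformly random entry of row $t$ with $S_t$. The next
lemma says that this can hardly be noticed.

\begin{lemma}\label{lem:second}
  Planting the families from Lemma~\ref{lem:plant} in an independent
  array with $m_t\ge Kk^{s_t}$ batches in row $t$ changes the law of
  the array by at most $\eta/(dL)$ in total variation.
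\end{lemma}
\begin{proof}
  Let $\phi_J$ be the density from Lemma~\ref{lem:plant}(b), and let
  $\phi=\phi_{\{1,\ldots,r\}}$. With respect to the original array, the
  planted array has the density $\Phi$ that is the average of
  $\phi(S_{1,i_1},\ldots,S_{r,i_r})$ over all tuples
  $(i_1,\ldots,i_r)$. Two independent uniform tuples agree exactly on
  $J$ with probability at most $\prod_{t\in J}1/m_t$. In this case the
  product of their $\phi$-values has the expectation
  $\E\phi_J^2\le\prod_{t\in J}2k^{s_t}$. Hence,
  \[
  \E\Phi^2\le\sum_J(2/K)^{|J|}=(1+2/K)^r\le1+4r/K,
  \]
  and the distance is $\frac12\E|\Phi-1|\le\sqrt{r/K}\le\eta/(dL)$.
\end{proof}

Next we describe an experiment that is used only in the analysis. Draw
$H$ with intensity $kn_0P$, and apply Lemma~\ref{lem:plant} with
$R=B(H)$ and $s_1=\ldots=s_r=s$. This is possible since $rs\ge d$. We
call the result the \emph{main tuple}. One of its chain points $x(W_t)$
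satisfies $B(H)$, and since $W_t\subseteq H$, this point is $x(H)$. Let
$B'=B(W_t)$.

For every $j=1,\ldots,d$ we apply Lemma~\ref{lem:plant} to $H$ once
more, with fresh labels, $s_1=\ldots=s_{r-1}=s$, and $s_r=s-1$. Now $R$
is $B'$ without its $j$-th member if $|B'|=d$, and $R=B'$ otherwise. In
both cases $|R|\le d-1\le rs-1$. We call the result the \emph{$j$-th
auxiliary tuple}. It has a chain point $y_j\preceq x(H)$ that satisfies
$R$. Let $\nu_j$ be the law of $y_j$. The point of the auxiliary tuples
is that they need a factor of $k$ fewer nodes in the last round, so
that they can be planted within a single group.

\begin{lemma}\label{lem:hull}
  For every $y\in\bigcap B'$ it holds that
  $x(H)\in\conv\{y,y_1,\ldots,y_d\}$.
\end{lemma}
\begin{proof}
  If $|B'|<d$, then $y_j=x(H)$. Otherwise consider $d+2$ convex sets,
  namely the $d$ members of $B'$, the set $C=\{x\in X\,|\,x\preceq
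  x(H)\}$, and the convex hull in the claim. All sets but the $j$-th
  member of $B'$ contain $y_j$, all sets but $C$ contain $y$, and all
  sets but the hull contain $x(H)$. By Helly's theorem the $d+2$ sets
  have a common point. The only point of $C\cap\bigcap B'$ is $x(H)$.
\end{proof}

We call an open halfspace $U$ \emph{heavy} if $\nu_j(U)\ge2\gamma$ for
some $j$.

\begin{lemma}\label{lem:events}
  The array of Algorithm~\ref{algo:1} has the following properties.
  \begin{enumerate}
  \item[(a)] For each group $g$, with probability at least $1-2\eta$,
    every heavy halfspace meets $Z^g$.
  \item[(b)] With probability at least $1-3\eta$, there is a point
    $\bar x\in X$ with $f(\bar x)\le f^*$ and $V(\bar x)\le
    d(d+1)/(\eta kn_0)$ such that every open halfspace $U$ with $\bar
    x\in U$ and $F\not\subseteq U$ is heavy.
  \end{enumerate}
\end{lemma}
\begin{proof}
  Both statements describe events that are determined by the array. We
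  will plant independent tuples in at most $dL$ disjoint subarrays. By
  Lemma~\ref{lem:second}, this changes the probability of any such
  event by at most $\eta$. Note that the algorithm computes the chain
  of every planted tuple.

  For (a), choose $dL$ disjoint subarrays with $Kk^s$ entries in each
  row $t<r$ and with $Kk^{s-1}$ entries from group $g$ in row $r$.
  Plant $L$ copies of the $j$-th auxiliary tuple for every $j$. Then
  $Z^g$ contains $L$ independent draws from each $\nu_j$. With
  probability at least $1-\eta$ these are $\gamma$-approximations for
  all $j$, and then they meet every heavy halfspace.

  For (b), run the experiment $L$ times independently, and plant the
  main tuples in $L$ disjoint subarrays with $Kk^s$ entries per row.
  Let $x^l$ and $y_j^l$ be the points $x(H)$ and $y_j$ of the $l$-th
  run, and let $\bar x$ be a centerpoint of $x^1,\ldots,x^L$. By
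  convexity, $\bar x\in X$ and $f(\bar x)\le f^*$. A constraint that
  $\bar x$ violates is disjoint from some halfspace containing $\bar
  x$, and so it is violated by at least $L/(d+1)$ of the $x^l$. Thus
  Lemma~\ref{lem:sampling} gives
  \[
  \E\,V(\bar x)\le\frac{d+1}{L}\sum_{l=1}^L\E\,V(x^l)\le\frac{d(d+1)}{kn_0},
  \]
  and the bound on $V(\bar x)$ fails with probability at most $\eta$.
  Except with probability $\eta$, the points $y_j^1,\ldots,y_j^L$ are a
  $\gamma$-approximation of $\nu_j$ for every $j$. Assume that they
  are, and let $\bar x\in U$ and $y\in F\setminus U$. The point $y$
  satisfies the set $B'$ of every run, because these sets belong to
  chains of the algorithm. The complement of $U$ is convex, so by
  Lemma~\ref{lem:hull}, $x^l\in U$ implies $y_j^l\in U$ for some $j$.
  Hence, for some $j$, a fraction of at least $1/(d(d+1))=3\gamma$ of
  the points $y_j^l$ lies in $U$. It follows that
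  $\nu_j(U)\ge2\gamma$.
\end{proof}

With these lemmas at hand we can prove the upper bound.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
  The number of constraints that a node needs is Poisson distributed
  with mean at most $n/2$. By the Chernoff bound, the run is aborted
  with probability at most $me^{-n/6}\le\eta$. If $k<2d^2$, then
  $m^{1/s}\le2d^3KL$, and the solution of one batch has
  $V\le d/(\eta n_0)$ with probability at least $1-\eta$. This proves
  the theorem in that case, so let $k\ge2d^2$.

  Condition on the array, and let $\chi(h)$ be the number of groups
  with $Z^g\not\subseteq h$. By Line~\ref{line:keep}, $H'$ is a Poisson
  sample with intensity $\Lambda=n_1\chi P\le n_1kP$. Suppose that
  $x\in D$ violates $h$. Some open halfspace $U$ contains $x$ and is
  disjoint from $h$. Since $x^*\in F\cap h$, we have $F\not\subseteq
  U$. By the definition of $D$, the halfspace $U$ meets at least $k/2$
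  of the sets $Z^g$, and thus $\chi(h)\ge k/2$. Therefore,
  \[
  \Lambda\{h\,|\,x\notin h\}\ge\frac{n_1k}{2}\,V(x)\qquad\textrm{for all }x\in D .
  \]
  By Lemma~\ref{lem:sampling} and Markov's inequality, the probability
  that $x_D(H')$ exists and has a violation probability above
  $2d/(\eta n_1k)$ is at most $\eta$.

  By Markov's inequality again, the event in
  Lemma~\ref{lem:events}(a) holds for at least $k/2$ groups, except
  with probability $4\eta$. If it does, and if also the event in
  Lemma~\ref{lem:events}(b) holds, then $\bar x\in D$. Given such an
  array, $\bar x$ violates a member of $H'$ with probability at most
  $n_1kV(\bar x)\le\eta$. If it violates none, then $x_D(H')$ exists and
  $f(\hat x)\le f(\bar x)\le f^*$. The failure probabilities add up to
  $\eta+\eta+4\eta+3\eta+\eta=\delta$. The bound $2d/(\eta n_1k)$ has
  the claimed form because $k\ge m^{1/s}/(2KdL)$.

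  Finally, a node sends at most $rm^{r-1}$ bases, and $|Z_i|\le
  rm^{r-1}$. Every chain point has expected violation probability at
  most $d/n_0$, by Lemma~\ref{lem:sampling} for $Y=X\cap\bigcap W_w$ and
  the fresh batch $S_{t,i}$. So the expected number of test constraints
  that a node sends is at most $n_1\cdot rm^{r-1}\cdot d/n_0\le
  rd\,m^{r-1}$.
\end{proof}

\section{Lower bound for arbitrary protocols}
\label{sec:lower}

We now show that Theorem~\ref{thm:upper} cannot be improved, whatever
the messages encode. Consider the tree of all strings of length at most
$d$ over the digits $0,\ldots,b-1$. Strings of length $d$ are leaves,
and the others are inner vertices.

\begin{definition}\label{def:tree}
  A \emph{tree system} of degree $b$ for $f$ and $X$ consists of
  distinct points $z_u\in X$ for the leaves $u$, constraints $h_w$ for
  the non-empty strings $w$, and a constraint $h_\circ$ that contains
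  all $z_u$, such that
  \begin{enumerate}
  \item[(a)] $z_u\in h_{va}$ for every digit $a$ and every inner vertex
    $v$ that is not a prefix of $u$, and
  \item[(b)] $z_u$ is the unique minimizer of $f$ on $X$ subject to the
    constraints $h_w$ for the non-empty prefixes $w$ of $u$.
  \end{enumerate}
\end{definition}

In Section~\ref{sec:examples} we construct tree systems of every degree
for three standard problems.

\begin{theorem}\label{thm:lower}
  Let $d\ge2$, $c\ge1$, and $\delta\in(0,1)$. Assume that
  $n^{1/(d-1)}\ge c\,(4dm/\delta)^{6d}$, and fix a tree system of
  degree $b=\lfloor n^{1/(d-1)}\rfloor$. For every randomized protocol
  with $r$ rounds and messages of $c$ bits there is a feasible
  distribution $P$ on the constraints of the system for which the
  protocol returns an $\eps$-solution with
  \[
  \eps=\frac{\delta}{8d}\cdot\frac{1}{n\cdot m^{1/\lceil d/r\rceil}}
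  \]
  with probability at most $\delta$.
\end{theorem}

The two theorems apply to a common range of message lengths. A
constraint of the system can be named with $O(\log n)$ bits. By Markov's
inequality we can cut off the messages of Algorithm~\ref{algo:1} after
$O(m^r\log n)$ bits, for fixed $d$ and $\delta$, if we double its
failure probability. This length is covered by Theorem~\ref{thm:lower}
as soon as $n$ exceeds a polynomial in $m$.

The proof uses the following game with a parameter $q\le1/2$. Every
inner vertex $v$ has an independent, uniformly random digit $p(v)$, its
\emph{pointer}. The pointers define the path $v_0=\emptyset$,
$v_{j+1}=v_jp(v_j)$. There are independent indicators $A_{i,v}$ that
equal $1$ with probability $q$, and node $i$ sees the pairs $(v,p(v))$
with $A_{i,v}=1$. The central node has to guess $v_d$. We fix a
deterministic protocol for the game, and write $M_{t,i}$ for the message
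of node $i$ in round $t$ and $\Pi_t$ for all messages of the first $t$
rounds.

The \emph{pattern} is the matrix $\alpha_{ij}=A_{i,v_j}$ with columns
$j=0,\ldots,d-1$. Its entries are independent of each other and of $p$.
For a fixed pattern, set $\ell_0=0$ and
\[
\ell_t(i)=\min\{j\ge\ell_{t-1}\,|\,j=d\textrm{ or }\alpha_{ij}=0\},\qquad
\ell_t=\max_i\ell_t(i).
\]
That is, $\ell_t$ is the level that the nodes reach in $t$ rounds by
simply following the pointers. The entry $(i,j)$ is \emph{hidden at
time $t\ge1$} if $j>\ell_t(i)$. At time $0$ all entries are hidden. Two
facts follow directly from the definition. Changing entries that are
hidden at time $t$ does not change the numbers $\ell_{t'}(i)$ for
$t'\le t$. And every entry in a column $j\ge\ell_t$ is zero or hidden at
time $t$.

For a collection $\Gamma$ of messages and patterns $\alpha,\alpha'$, let
$\Delta_\Gamma(\alpha,\alpha')$ be the average over $p$ of the total
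variation distance between the laws of $\Gamma$ given $(p,\alpha)$ and
given $(p,\alpha')$. Let $\theta_t$ be the maximum of
$\Delta_{\Pi_t}(\alpha,\alpha')$ over all pairs that differ only in one
row, and only in entries that are hidden at time $t$. Then $\theta_0=0$.

\begin{lemma}\label{lem:hidden}
  Hidden entries have little influence on the messages: for $1\le t\le
  r$,
  \[
  \theta_t\le2m\,\theta_{t-1}+2\beta,\qquad\textrm{where }\
  \beta=q^{-d}\sqrt{rmc/b}.
  \]
\end{lemma}
\begin{proof}
  Let $\alpha$ and $\alpha'$ differ only in row $i$, and only in columns
  beyond $j=\ell_t(i)$. We may assume $j<d-1$, and then
  $\alpha_{ij}=0$. Let $\Gamma=(\Pi_{t-1},M_{t,i})$.

  Given $p$ and the pattern, the vectors $A_l=(A_{l,v})_v$ of the nodes
  $l$ are independent. Fixing the value of $\Pi_{t-1}$ or of $\Gamma$
  restricts each $A_l$ to a set that depends only on this value and on
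  $p$. Hence the vectors remain independent, and the conditional law of
  $A_l$ depends on the pattern only through row $l$. This has two
  consequences. First, the law of $\Pi_t$ given $\Gamma$ does not depend
  on row $i$, so
  $\Delta_{\Pi_t}(\alpha,\alpha')=\Delta_\Gamma(\alpha,\alpha')$.
  Second, the law of $\Gamma$ given $\Pi_{t-1}$ depends only on row $i$,
  so $\Delta_\Gamma=\Delta_{\Pi_{t-1}}$ for patterns that agree in row
  $i$.

  In both $\alpha$ and $\alpha'$ we now modify all rows $l\neq i$, one at
  a time. We set the entry in column $j$ to zero, and redraw the entries
  beyond column $j$ independently, with probability $q$ of being $1$.
  Since $j\ge\ell_{t-1}$, only entries that are hidden at time $t-1$
  change. By the second consequence and the convexity of the total
  variation distance, each of the two laws of $\Gamma$ moves by at most
  $m\theta_{t-1}$, on average over $p$.

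  For comparing the modified laws, consider the following distribution
  $\Q$. The pointers are uniform, the indicators at $v_0,\ldots,v_{j-1}$
  are as in $\alpha$, all indicators at $v_j$ are zero, and all other
  indicators are independent and equal to $1$ with probability $q$. Let
  $Y=(A_{i,v_{j+1}},\ldots,A_{i,v_{d-1}})$. The modified laws are
  $\Q(\Gamma\,|\,p,Y=y)$ and $\Q(\Gamma\,|\,p,Y=y')$, where $y$ and $y'$
  are the ends of row $i$ in $\alpha$ and $\alpha'$.

  Let $p^-$ denote all pointers except $p(v_j)$. Under $\Q$ nobody sees
  $p(v_j)$, so this digit is uniform and independent of
  $(p^-,A,\Gamma)$. Given $p^-$, each of its values $a$ determines a
  continuation of the path, and thereby a vector $Y^a$ of indicators of
  node $i$. The continuations are disjoint, so the $Y^a$ are independent
  given $p^-$. Therefore the mutual information, in bits, satisfies
  \[
  I(Y;\Gamma\,|\,p)=\frac1b\sum_aI(Y^a;\Gamma\,|\,p^-)
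  \le\frac1b\,I(Y^0,\ldots,Y^{b-1};\Gamma\,|\,p^-)\le\frac{rmc}{b}.
  \]
  By the inequalities of Pinsker and Jensen, the total variation
  distance between $\Q(\Gamma\,|\,p,Y)$ and $\Q(\Gamma\,|\,p)$ is at most
  $\sqrt{rmc/b}$ on average over $p$ and $Y$. The vector $Y$ is
  independent of $p$, and each of its values has probability at least
  $q^d$. So both modified laws are within $\beta$ of
  $\Q(\Gamma\,|\,p)$, on average over $p$, and the triangle inequality
  gives the claim.
\end{proof}

\begin{lemma}\label{lem:game}
  The central node guesses $v_d$ with probability at most
  $mdq^s+1/b+2(2m)^r\beta$.
\end{lemma}
\begin{proof}
  We have $r(s-1)<d$. So if $\ell_r=d$, then $\ell_t-\ell_{t-1}\ge s$
  for some $t$, and some row of the pattern contains $s$ consecutive
  ones. This happens with probability at most $mdq^s$.

  For a pattern with $\ell_r<d$, every entry of column $d-1$ is zero or
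  hidden at time $r$. Setting this column to zero, row by row, changes
  the joint law of $p$ and $\Pi_r$ by at most $m\theta_r$, and
  $m\theta_r\le2(2m)^r\beta$ by Lemma~\ref{lem:hidden}. After the change
  nobody sees $p(v_{d-1})$. The last digit of $v_d$ is then independent
  of $\Pi_r$, and is guessed with probability $1/b$.
\end{proof}

It remains to translate the game into an optimization problem.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
  Let $q=\frac{\delta}{4d}m^{-1/s}$ and $\mu=-\ln(1-q)/(2n)$, so that
  $\eps=q/(2n)<\mu\le q/n$. For pointers $p$, let $P_p$ put the mass
  $\mu$ on $h_{vp(v)}$ for every inner vertex $v$, and the remaining mass
  on $h_\circ$. This is possible because there are at most
  $2b^{d-1}\le2n$ inner vertices. By Definition~\ref{def:tree}, the point
  $z_{v_d}$ is feasible for $P_p$. An $\eps$-solution satisfies all
  constraints $h_{vp(v)}$, since $\eps<\mu$, and its objective value is
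  at most $f(z_{v_d})$. Hence it equals $z_{v_d}$ and reveals $v_d$.

  In a Poisson sample with intensity $2nP_p$, the inner vertices
  contribute their constraints independently, each with probability
  $1-e^{-2n\mu}=q$. A node in the game can thus generate such a sample
  from what it sees, by drawing the positive multiplicities and the
  number of copies of $h_\circ$ with private coins. It then keeps $n$
  randomly chosen members, which are independent draws from $P_p$. The
  probability that some node has fewer than $n$ members is at most
  $me^{-n/4}\le\delta/4$.

  Suppose that the protocol succeeds with probability greater than
  $\delta$ for every $P_p$. Then, after fixing all coins, we get a
  deterministic protocol that wins the game with probability greater
  than $3\delta/4$. On the other hand, let $\Xi=4dm/\delta$. We have
  $b\ge c\,\Xi^{4d+3}$, $2m\le\Xi$, and $1/q\le\Xi$. Thus
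  \[
  mdq^s\le\frac\delta4,\qquad\frac1b\le\frac\delta4,\qquad
  2(2m)^r\beta\le2\,\Xi^{2d}\sqrt{\frac{dm}{\Xi^{4d+3}}}\le\frac1\Xi\le\frac\delta4,
  \]
  which contradicts Lemma~\ref{lem:game}.
\end{proof}

More than $d$ rounds cannot improve on the order $1/(mn)$. For
$\mu=\delta/(mn)$, with probability at least $1-\delta$ no node holds
the constraint of the root, and then even the pooled data are
independent of its pointer.

\section{Examples}
\label{sec:examples}

The following constructions show that Theorem~\ref{thm:lower} applies
to the kinds of problems that motivated the distribution of constraints
in~\cite{GL16}.

\subsection{Linear programs and SVMs}

We iterate the standard lifting to a paraboloid. For strings $v$ of
length $j$, define non-negative vectors $z_v\in\mathbb Z^j$, starting
from the empty vector, and halfspaces by
\[
z_{va}=\big(z_v,\ b\|z_v\|^2+a\big),\qquad
h_{va}=\big\{x\ \big|\ x_{j+1}\ge b\,(2z_v^\top x_{[j]}-\|z_v\|^2)+a\big\},
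\]
where $x_{[j]}=(x_1,\ldots,x_j)$. Different strings of the same length
give different vectors. Let $h_\circ=\{x\,|\,x_1\ge0\}$, and let $X$ be
a cube in the non-negative orthant that contains $z_u$ for all leaves
$u$.

If the prefix of length $j$ of a leaf $u$ is $w\neq v$, then at $x=z_u$
the right-hand side of $h_{va}$ is
\[
b\,(\|z_w\|^2-\|z_w-z_v\|^2)+a\ <\ b\|z_w\|^2\ \le\ x_{j+1}.
\]
This is Condition~(a) of Definition~\ref{def:tree}. The point $z_u$
satisfies the constraints of its own prefixes with equality. Their
right-hand sides are non-decreasing in $x$, so by induction on $j$
every point that satisfies them is componentwise at least $z_u$. Thus
Condition~(b) holds for every $f$ that is strictly increasing in each
coordinate on $X$. The choice $f(x)=\sum_jx_j$ gives a linear program.

For an SVM, let $o=-(\omega,\omega^2,\ldots,\omega^d)$ with $\omega$ so
large that $o$ violates all the constraints, and let
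$f(x)=\|x-o\|^2$. In the variable $x-o$ every constraint can be scaled
to the form $\xi^\top(x-o)\ge1$. This is the hard-margin linear SVM,
that is, the robust SVM without slack variables and with vanishing
covariances.

\subsection{Smallest enclosing balls}

Let $d\ge3$. The variable $x=(\zeta,\varrho)$ describes a ball in
$\setR^{d-1}$, the objective is its radius $\varrho$, and a data point
$y$ contributes the constraint $\|\zeta-y\|\le\varrho$. We take
$X=\{\|\zeta\|\le2,\ 0\le\varrho\le2\}$, and let $h_\circ$ be the
constraint of the origin.

Let $\xi_1,\ldots,\xi_d$ be the vertices of a regular simplex inscribed
in the unit sphere, and let $Q_j$ be the ball with center $\xi_j/2$ and
radius $1/2$. A ball $x$ near the unit ball \emph{touches} $Q_j$ if
$\|\zeta-\xi_j/2\|+1/2=\varrho$. Then all of $Q_j$ lies in the interior
of $x$, except for the single point
\[
\tau_j(x)=\frac{\xi_j}{2}+\frac{\xi_j/2-\zeta}{2\,\|\xi_j/2-\zeta\|}.
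\]
Suppose that a ball near the unit ball satisfies, for every $j$, one of
two equations: it touches $Q_j$, or it passes through a given point near
$\xi_j$. The gradients of these equations are close to the linearly
independent vectors $(-\xi_j,-1)$. By the implicit function theorem,
dropping the $j$-th equation leaves a smooth curve of balls, whose
tangent is close to $(\xi_j,1/(d-1))$. Since $d\ge3$, the vectors
$\xi_j$ and $\xi_{j+1}$ are not parallel, and so for $j<d$ the map
$\tau_{j+1}$ is locally injective along this curve.

We fix open neighborhoods of the unit ball and of the $\xi_j$ in which
these statements hold. We choose them so small that every ball in the
first neighborhood contains the origin, has its points $\tau_j$ in the
neighborhoods of the $\xi_j$, and has its center in the convex hull of
any $d$ points taken one from each of these. Within the neighborhoods we
construct, for $j=0,\ldots,d$, balls $z_v$ for $|v|=j$ and points $y_w$
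near $\xi_{|w|}$ for $1\le|w|\le j$ such that
\begin{enumerate}
\item[(i)] $z_v$ passes through $y_w$ for all non-empty prefixes $w$ of
  $v$, and touches $Q_{j+1},\ldots,Q_d$,
\item[(ii)] $y_{wa}$ is in the interior of $z_v$ whenever $|w|<j$ and $w$
  is not a prefix of $v$, and
\item[(iii)] the balls $z_v$ are distinct, and for $j<d$ so are the
  points $\tau_{j+1}(z_v)$.
\end{enumerate}
We start with the unit ball. For the step from $j$ to $j+1$, drop the
equation for $Q_{j+1}$ at $z_v$, and choose $b$ balls $z_{va}$ close to
$z_v$ on the resulting curve. We choose them one at a time, and maintain
(iii) by avoiding finitely many positions. Let $y_{va}$ be a boundary
point of $z_{va}$ close to $\tau_{j+1}(z_v)$. Then (i) holds. For $w\neq
v$ of length $j$, Property~(iii) at level $j$ shows that
$\tau_{j+1}(z_w)\in Q_{j+1}$ lies in the interior of $z_v$. These
finitely many strict inclusions, and those in (ii), survive sufficiently
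small perturbations. This gives (ii) at level $j+1$.

Let $h_w$ be the constraint of $y_w$. Condition~(a) of
Definition~\ref{def:tree} is (ii) for $j=d$. Condition~(b) holds because
a ball whose center lies in the convex hull of some of its boundary
points is the unique smallest ball that contains these points.

For example, for the smallest enclosing circle in the plane we have
$d=3$. The optimal violation probabilities after one, two, and three
rounds have the orders $1/(nm^{1/3})$, $1/(nm^{1/2})$, and $1/(nm)$.

\section{Conclusions}
\label{sec:conclusion}

We have determined the optimal trade-off between rounds and accuracy for
convex problems whose random constraints are spread over many nodes.
Constraints behave differently from smooth losses. As the nodes get more
data their solutions do become more alike, but the accuracy of the
pooled data improves at the same rate, and reaching it takes $d$ rounds
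in the worst case. The lower bound covers every method that sends
vectors of moderate precision, including the ADMM extension
of~\cite{GL16}. It is consistent with the experiments reported there,
which use a fixed tolerance for the distance to the optimum and a slack
variable for every data point. We keep the dimension fixed and count
every violation, however small.

Our results concern communication only. The constant $C(d,\delta)$ is
large, and we have not addressed the cost of optimizing over $D$. The
messages of Algorithm~\ref{algo:1} have expected size $O(d)$ constraints
for one round, but grow like $m^{r-1}$ in general. It remains open
whether the same accuracy is possible for every $r<d$ with messages whose
size depends on neither $m$ nor $n$.

\begin{thebibliography}{99}

\bibitem{AKZ19} S.~Assadi, N.~Karpov, and Q.~Zhang. Distributed and
  streaming linear programming in low dimensions. In \emph{PODS}, 2019.

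\bibitem{CC05} G.~Calafiore and M.~C. Campi. Uncertain convex programs:
  randomized solutions and confidence levels. \emph{Mathematical
    Programming}, 102, 2005.

\bibitem{CG08} M.~C. Campi and S.~Garatti. The exact feasibility of
  randomized solutions of uncertain convex programs. \emph{SIAM Journal
    on Optimization}, 19, 2008.

\bibitem{CSBC14} L.~Carlone, V.~Srivastava, F.~Bullo, and G.~C.
  Calafiore. Distributed random convex programming via constraints
  consensus. \emph{SIAM Journal on Control and Optimization}, 52, 2014.

\bibitem{CCM16} A.~Chakrabarti, G.~Cormode, and A.~McGregor. Robust lower
  bounds for communication and stream computation. \emph{Theory of
    Computing}, 12(10), 2016.

\bibitem{Cla95} K.~L. Clarkson. Las Vegas algorithms for linear and
  integer programming when the dimension is small. \emph{Journal of the
    ACM}, 42, 1995.

\bibitem{GW01} B.~G\"artner and E.~Welzl. A simple sampling lemma:
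  analysis and applications in geometric optimization. \emph{Discrete \&
    Computational Geometry}, 25, 2001.

\bibitem{GL16} J.~Giesen and S.~Laue. Distributed convex optimization
  with many non-linear constraints. arXiv:1610.02967, 2016.

\bibitem{KBMG17} M.~Kamp, M.~Boley, O.~Missura, and T.~G\"artner.
  Effective parallelisation for machine learning. In \emph{NIPS}, 2017.

\bibitem{LP17} G.~Last and M.~Penrose. \emph{Lectures on the Poisson
  Process}. Cambridge University Press, 2017.

\bibitem{MFGP18} K.~Margellos, A.~Falsone, S.~Garatti, and M.~Prandini.
  Distributed constrained optimization and consensus in uncertain
  networks via proximal minimization. \emph{IEEE Transactions on
    Automatic Control}, 63, 2018.

\bibitem{Mat02} J.~Matou\v{s}ek. \emph{Lectures on Discrete Geometry}.
  Springer, 2002.

\bibitem{MNSZ22} E.~Mossel, J.~Niles-Weed, N.~Sun, and I.~Zadik. A second
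  moment proof of the spread lemma. Preprint, 2022.

\bibitem{NB11} G.~Notarstefano and F.~Bullo. Distributed abstract
  optimization via constraints consensus: theory and applications.
  \emph{IEEE Transactions on Automatic Control}, 56, 2011.

\bibitem{SSG19} S.~Salehkaleybar, A.~Sharifnassab, and S.~J. Golestani.
  One-shot federated learning: theoretical limits and algorithms to
  achieve them. arXiv:1905.04634, 2019.

\bibitem{VC71} V.~N. Vapnik and A.~Ya. Chervonenkis. On the uniform
  convergence of relative frequencies of events to their probabilities.
  \emph{Theory of Probability and Its Applications}, 16, 1971.

\bibitem{VW09} E.~Viola and A.~Wigderson. One-way multiparty
  communication lower bound for pointer jumping with applications.
  \emph{Combinatorica}, 29, 2009.

\bibitem{Woo21} B.~Woodworth. The minimax complexity of distributed
  optimization. arXiv:2109.00534, 2021.

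\bibitem{ZDW13} Y.~Zhang, J.~C. Duchi, and M.~J. Wainwright.
  Communication-efficient algorithms for statistical optimization.
  \emph{Journal of Machine Learning Research}, 14, 2013.

\end{thebibliography}

\end{document}
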